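\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=1.04in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\NBE}{\textup{NBE}}
\newcommand{\EMBE}{\textup{EMBE}}
\newcommand{\TBE}{\textup{TBE}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert {#1} \rVert}

\begin{document}
\title{Attainable Backward Errors for Roots of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the backward error of rounded polynomial roots grows with the degree $d$. For all complex polynomials with nonzero roots, we bound the tropical and the norm-wise backward error by the element-wise mixed backward error (with zero coefficients kept zero). To first order, the best constants are $\Theta(d^{3/2})$ and $\frac1\pi d\log d+O(d)$. If the unit round-off $u$ is small enough in terms of $d$ and the exponent range is unbounded, the worst-case tropical backward error has order $d^{3/2}u$ for correctly rounded roots, $d\sqrt{\log d}\,u$ for the best faithful rounding, and $du$ for the best floating-point approximations.
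\end{abstract}

\section{Introduction}
The subject of this article is the backward error that a polynomial root finder cannot avoid because its output is rounded. Let
$$f=c_0+c_1x+\cdots+c_dx^d=c_d(x-x_1)\cdots(x-x_d)\in\C[x],\qquad c_0c_d\ne0,$$
and let $\hat X=(\hat x_1,\ldots,\hat x_d)$ approximate the roots $X=(x_1,\ldots,x_d)$. We write $\hat f=c_d\prod_j(x-\hat x_j)=\sum_i\hat c_ix^i$, and $\norm{f}_2$, $\norm{f}_\infty$ denote norms of the coefficient vector. The \emph{norm-wise backward error} is $\NBE(\hat X)=\norm{\hat f-f}_2/\norm{f}_2$.

In \cite{MVD}, Mastronardi and Van Dooren show that a small relative error on every coefficient is out of reach already for $d=2$, and they propose a mixed measure instead. The \emph{element-wise mixed backward error} $\EMBE(\hat X)$ is the least $\varepsilon$ for which some $\tilde f=c_d\prod_j(x-\tilde x_j)=\sum_i\tilde c_ix^i$ satisfies
$$|\hat x_j-\tilde x_j|\le\varepsilon|\tilde x_j|,\qquad|\tilde c_i-c_i|\le\varepsilon|c_i|\qquad\text{for all }i,j.$$
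In \cite{TVB}, Tisseur and Van Barel measure the errors against the upper hull of the points $(k,\log|c_k|)$. Its height at $i$ is $\log w_i$, and their \emph{tropical backward error} is
$$\TBE(\hat X)=\max_{0\le i<d}\frac{|\hat c_i-c_i|}{w_i},\qquad w_i=\min_{\rho>0}\max_k|c_k|\rho^{k-i}.$$

Telen, Timme and Van Barel \cite{TTVB} prove that $\EMBE(\hat X)=O(u)$ implies $\TBE(\hat X)=O(u)$ and $\NBE(\hat X)=O(u)$, where $u$ is the unit round-off. They assume that the tropical, exact and approximate roots have matching orders of magnitude, and their constant contains a binomial coefficient. For $f=1+x+\cdots+x^{100}$ it is about $50\binom{100}{50}\approx5\cdot10^{30}$, so the bound says nothing in double precision. This leads to our question: \emph{how fast must the constant in $\TBE(\hat X)=O(u)$ grow with the degree?} Degree-dependent bounds have been studied for particular methods, recently by P\'erez \cite{Per} for single eigenpairs of scaled linearizations. We know of no sharp bounds for the error that is due to rounding the roots.

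Our first main theorem removes the assumptions of \cite{TTVB} and gives constants of the correct order.

\begin{theorem}\label{thm:main1}
Let $K_d=d\sqrt{(d+1)/2}$ and $L_d=\frac1\pi d\log d+25d$. If $\EMBE(\hat X)\le\varepsilon<1$, then
$$\TBE(\hat X)\le\frac{1+\varepsilon}{(1-\varepsilon)^{K_d}}-1,\qquad\NBE(\hat X)\le\frac{1+\varepsilon}{(1-\varepsilon)^{L_d}}-1.$$
As $d\to\infty$, the number $K_d$ cannot be lowered by more than a factor $2+o(1)$, and $L_d$ cannot be lowered by more than $O(d)$.
\end{theorem}

For $d=100$ this gives $\TBE(\hat X)\le712\,\varepsilon+O(\varepsilon^2)$ for every $f$.

Let $\F$ be the set of complex numbers whose real and imaginary parts have the form $n2^e$ with $n,e\in\Z$ and $|n|\le2^p$, and let $u=2^{-p}$. \emph{Correct rounding} replaces each root by a nearest element of $\F$. A \emph{faithful rounding} rounds each real and imaginary part either up or down, so it leaves representable numbers unchanged. Our second main theorem shows that neither is optimal.

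\begin{theorem}\label{thm:main2}
For every $d\ge2$ there is a $u_0(d)>0$ such that the following holds for $u\le u_0(d)$. For each class of outputs $\hat X$ below, take the smallest error within the class, and then the supremum over all $f\in\C[x]$ of degree $d$ with $f(0)\ne0$. Up to absolute constant factors from above and below, the result is
\begin{center}
\begin{tabular}{l|c|c}
 & $\TBE$ & $\NBE$\\ \hline
correct rounding & $d^{3/2}\,u$ & $d\log d\;u$\\
faithful roundings & $d\sqrt{\log d}\;u$ & $d\,u$\\
all $\hat X\in\F^d$ & $d\,u$ & $d\,u$
\end{tabular}
\end{center}
\end{theorem}

Stochastic rounding attains the middle row in expectation, as soon as $d\ge3$ and $2ud\sqrt{\log d}\le1$. The bound $\TBE(\hat X)=O(du)$ in the last row is the hardest part. It is an existence statement, and our proof needs $u$ to be at least exponentially small in $d$.

\begin{remark}
For $c_i=0$, the definition in \cite{TTVB} allows $|\tilde c_i|\le\varepsilon$, whereas we require $\tilde c_i=0$. No uniform bound is possible with the absolute tolerance: for $f=a(x^2-1)$ and $\hat X=(2,-\frac12)$ it gives $\EMBE(\hat X)\le\frac32|a|$, while $\TBE(\hat X)=\frac32$.
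\end{remark}

Section \ref{sec:d2} explains the basic idea for $d=2$. The upper bounds for general $d$ are proved in Section \ref{sec:general}, and Section \ref{sec:examples} contains the examples that give the lower bounds.

\section{Root Perturbations for Quadratic Polynomials}\label{sec:d2}
We begin with a normalization that is valid in every degree. For $a,\rho>0$, replace $f$ by $af(\rho x)$ and divide all exact and approximate roots by $\rho$. This multiplies $c_i$, $\hat c_i$ and $w_i$ by $a\rho^i$, and it changes neither the TBE nor the EMBE. Since $\log w_l$ is concave in $l$, for any given $i$ we can arrange that $w_i=1$ and $|c_l|\le w_l\le1$ for all $l$. We then call $f$ \emph{normalized at $i$}.

Let $d=2$, let $f$ be normalized at $1$, and let $\hat x_j=x_j(1+\delta_j)$. Then $\hat c_1-c_1=\delta_1q_1+\delta_2q_2$ with $q_j=-c_2x_j$. The numbers $q_1,q_2$ are the eigenvalues of
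$$\begin{pmatrix}0&c_0\\-c_2&c_1\end{pmatrix}.$$
By Schur's inequality, the squared moduli of the eigenvalues of a matrix add up to at most its squared Frobenius norm. Hence $|q_1|^2+|q_2|^2\le3$. Together with $|q_1q_2|\le1$ this gives $|q_1|+|q_2|\le\sqrt5$, with equality for $x^2-x-1$. This is the constant found in \cite[Section 2]{TTVB}. The argument uses no information on the size of the roots, and it extends to all degrees.

\section{Upper Bounds for Polynomials of General Degree}\label{sec:general}
From now on, $C$ denotes an absolute constant that may change from line to line. Integrals over $|z|=1$ are taken with respect to normalized arc length.

\begin{definition}[Sensitivities]
The \emph{sensitivities} of $f$ are the coefficients $q_{ij}$ of
$$Q_j=x_j\frac{\partial f}{\partial x_j}=\frac{f}{1-x/x_j}=\sum_{i=0}^{d-1}q_{ij}x^i,\qquad j=1,\ldots,d.$$
\end{definition}

They scale in the same way as $c_i$. Forward and backward deflation \cite{PW} give
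\begin{equation}\label{eq:q}
q_{ij}=\sum_{k\le i}c_kx_j^{k-i}=-\sum_{k>i}c_kx_j^{k-i}.
\end{equation}
Let $\hat x_j=x_j(1+\delta_j)$. For $S\subset\{1,\ldots,d\}$ put $\delta_S=\prod_{j\in S}\delta_j$ and $Q_S=f/\prod_{j\in S}(1-x/x_j)$. Then
\begin{equation}\label{eq:expand}
\hat f=f\prod_j\Big(1+\frac{\delta_j}{1-x/x_j}\Big)=\sum_S\delta_SQ_S.
\end{equation}
For $0\le i<d$, let $M_i$ be the $d\times d$ matrix whose column $m\in\{0,\ldots,d-1\}$ lists the coefficients of
$$x^{m-i}\sum_{k\le i}c_kx^k\quad\text{if }m\ge i,\qquad-x^{m-i}\sum_{k>i}c_kx^k\quad\text{if }m<i.$$
These are polynomials of degree less than $d$. The same entries occur in the perturbation formula of Edelman and Murakami for companion matrices \cite{EM}.

\begin{lemma}\label{lem:schur}
The eigenvalues of $M_i$ are $q_{i1},\ldots,q_{id}$. With $B=d(d+1)/2$ we have
$$\textup{(a) }\sum_j|q_{ij}|^2\le B\norm{f}_\infty^2,\qquad\textup{(b) }\sum_j|q_{ij}|^2\le d\norm{f}_2^2,\qquad\textup{(c) }\sum_j\norm{Q_j}_2^2\le B\norm{f}_2^2.$$
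\end{lemma}
\begin{proof}
In $\C[x]/(f)$ the element $x$ is invertible, and $M_i$ is the matrix of multiplication by $x^{-i}\sum_{k\le i}c_kx^k=-x^{-i}\sum_{k>i}c_kx^k$. Its eigenvalues, with multiplicity, are therefore the values \eqref{eq:q}. Schur's inequality gives
$$\sum_j|q_{ij}|^2\le(d-i)\sum_{k\le i}|c_k|^2+i\sum_{k>i}|c_k|^2.$$
This implies (b). It also implies (a), because the integer $(d-i)(2i+1)$ is at most $\frac12(d+\frac12)^2=B+\frac18$. After summing over $i$, the factor of $|c_k|^2$ is $\binom{d-k+1}{2}+\binom k2\le B$, which proves (c).
\end{proof}

\subsection{The Mixed Error bounds the Tropical and Norm-wise Errors}
For the norm-wise error we need pointwise estimates on the unit circle. Let $g_z(y)=(f(y)-f(z))/(y-z)$ and
$$F(z)=\max\big(|f(z)|,\ \norm{g_z}_2/\sqrt d\big),\qquad|z|=1.$$
By Parseval's identity $\int\norm{g_z}_2^2=\sum_kk|c_k|^2$, so that
\begin{equation}\label{eq:F}
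\textstyle\int F^2\le2\norm{f}_2^2.
\end{equation}

\begin{lemma}\label{lem:jensen}
For $|z|=1$, the $l$-th largest of the numbers $|Q_j(z)|$ is at most $7dF(z)/l$, and
$$\sum_j|Q_j(z)|\le\frac{d\log d}{\pi}|f(z)|+17dF(z).$$
\end{lemma}
\begin{proof}
By continuity we may assume $f(z)\ne0$. Put $\Lambda=\log(F(z)/|f(z)|)\ge0$ and label the roots so that $s_j=|z-x_j|$ is nondecreasing. Note that $|Q_j(z)|\le|f(z)|(1+1/s_j)$. The Cauchy--Schwarz inequality, applied to $g_z$, gives $|f(y)|\le F(z)(1+d|y-z|)\max(1,|y|)^d$. By Jensen's formula on $|y-z|=r$,
$$N(r):=\sum_j\log^+\frac r{s_j}\le\Lambda+\log(1+dr)+d\chi(r),$$
where $\chi(r)$ is the mean of $\log^+|y|$ on that circle. We have $\chi(r)\le\log(1+r)\le r$. From $\frac12\log(1+2r\cos\theta+r^2)\le r\cos\theta+r^2/2$ we also get $\chi(r)\le r/\pi+r^2/2$.

The choice $r=l/d$ gives $(l/(ds_l))^l\le e^\Lambda(1+l)e^l\le(2e^{1+\Lambda})^l$. Hence $|f(z)|/s_l\le2edF(z)/l$. As $|f(z)|\le dF(z)/l$ and $2e+1<7$, the first claim follows.

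For $s\ge1/d$ we have $1/s=\int_{1/d}^\infty\log^+(r/s)\,r^{-2}\,dr$. We split the integral of $\chi$ at $r=1$ and use $\int_1^\infty\log(1+r)r^{-2}\,dr=2\log2$ to find
$$\sum_{s_j\ge1/d}\frac1{s_j}\le\int_{1/d}^\infty\frac{N(r)}{r^2}\,dr\le d\Big(\Lambda+\frac{\log d}{\pi}+\frac12+4\log2\Big).$$
A sum of numbers greater than $2$ is at most their product, so
$$\sum_{s_j<1/d}\frac2{ds_j}\le e^{N(2/d)}\le3e^{2+\Lambda}.$$
The second claim now follows from $\Lambda|f(z)|\le F(z)$ and $2+\frac12+4\log2+\frac32e^2<17$.
\end{proof}

\begin{theorem}\label{thm:mixed}
The two inequalities of Theorem \ref{thm:main1} hold.
\end{theorem}
\begin{proof}
For every $f$ of degree $d$ with nonzero roots we have
\begin{equation}\label{eq:first}
\Big\lVert\sum_j\eta_jQ_j\Big\rVert\le K\norm{f}\max_j|\eta_j|.
\end{equation}
For $\norm{\cdot}_\infty$ this holds with $K=\sqrt{dB}=K_d$, by Lemma \ref{lem:schur}(a). For $\norm{\cdot}_2$ it holds with $K=L_d$, by Lemma \ref{lem:jensen}, \eqref{eq:F} and Parseval's identity.

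Write $\hat x_j=\tilde x_j(1+\delta_j)$ with $|\delta_j|\le\varepsilon$, and let $f_t=c_d\prod_j(x-\tilde x_j(1+t\delta_j))$ for $0\le t\le1$. Applying \eqref{eq:first} to $f_t$ with $\eta_j=\delta_j/(1+t\delta_j)$ gives $\norm{\partial_tf_t}\le K\varepsilon(1-t\varepsilon)^{-1}\norm{f_t}$. By Gronwall's inequality,
$$\norm{\hat f-\tilde f}\le\big((1-\varepsilon)^{-K}-1\big)\norm{\tilde f}.$$
Since $\norm{\tilde f-f}\le\varepsilon\norm f$, we get $\norm{\hat f-f}\le((1+\varepsilon)(1-\varepsilon)^{-K}-1)\norm f$. For $\norm{\cdot}_2$ this is the bound on the NBE. For $\norm{\cdot}_\infty$ we apply it after normalizing at each $i$ in turn, and obtain the bound on the TBE.
\end{proof}

Correctly rounded roots satisfy $\EMBE(\hat X)\le u$. This gives the upper bounds in the first row of Theorem \ref{thm:main2}.

\subsection{Stochastic Rounding improves on Correct Rounding}
We use the inequality of Ricard and Xu \cite[Theorem 1]{RX}. If $\nu\ge2$, $Z$ is a complex random variable and $Z_0$ is a conditional expectation of $Z$, then $\norm Z_{L^\nu}^2\le\norm{Z_0}_{L^\nu}^2+(\nu-1)\norm{Z-Z_0}_{L^\nu}^2$.

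\begin{theorem}\label{thm:random}
Let $\hat x_j=x_j(1+\delta_j)$, where the $\delta_j$ are independent, $\E\delta_j=0$ and $|\delta_j|\le\varepsilon$. If $d\ge3$ and $\varepsilon d\sqrt{\log d}\le1$, then
$$\E\,\TBE(\hat X)\le4\varepsilon d\sqrt{\log d},\qquad\E\,\NBE(\hat X)\le2\varepsilon d.$$
\end{theorem}
\begin{proof}
Write $Z=\sum_Sa_S\delta_S$ as $Z_0+\delta_dZ_1$, where $Z_0,Z_1$ do not involve $\delta_d$. Induction on $d$, as in the usual proof of hypercontractivity, gives
\begin{equation}\label{eq:hyper}
\norm Z_{L^\nu}^2\le\sum_S\big((\nu-1)\varepsilon^2\big)^{|S|}|a_S|^2.
\end{equation}
Repeated application of Lemma \ref{lem:schur}(c) to the $Q_S$ shows $\sum_{|S|=m}\norm{Q_S}_2^2\le B^m\norm f_2^2/m!$. By \eqref{eq:expand} and \eqref{eq:hyper} with $\nu=2$, we get $\E\,\NBE(\hat X)^2\le e^{B\varepsilon^2}-1\le2\varepsilon^2d^2$.

Now normalize at $i$, so that $d\norm f_2^2\le2B$, and let $a_S$ be the coefficient of $x^i$ in $Q_S$. For $m\ge1$, Lemma \ref{lem:schur}(b) gives
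$$\sum_{|S|=m}|a_S|^2\le\frac dm\sum_{|S|=m-1}\norm{Q_S}_2^2\le\frac{2B^m}{m!}.$$
Take $\nu=2\log d$, for which $(\nu-1)B\le d^2\log d$. Then \eqref{eq:hyper} yields
$$\norm{(\hat c_i-c_i)/w_i}_{L^\nu}^2\le2\big(e^{(\nu-1)B\varepsilon^2}-1\big)\le4\varepsilon^2d^2\log d.$$
Passing to the maximum over $i$ costs a factor $d^{1/\nu}=\sqrt e<2$.
\end{proof}

\emph{Stochastic rounding} \cite{CHM} rounds each real and imaginary part up or down, independently and without bias. It satisfies the hypotheses on the $\delta_j$ with $\varepsilon=2u$. This proves the upper bounds in the second row of Theorem \ref{thm:main2}, and the norm-wise one in the third. For $d=2$ they follow from the first row.

\subsection{A Tropical Backward Error of Order $du$ is Attainable}
To remove the factor $\sqrt{\log d}$, we round the roots in order of decreasing sensitivity. The roots that are still free serve to hold in place the few coefficients whose error is close to the limit. Removing such a factor is the theme of Spencer's theorem \cite{Spe} and of the theorem of de Leeuw, Kahane and Katznelson \cite{LKK}. We use a barrier potential, as in \cite{BLV,PV}.

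\begin{definition}[Local scales]
For $0\le i<d$, let $m_i$ be the largest integer $m\ge1$ such that $I=\{l\in\Z:|l-i|<m\}$ lies in $\{0,\ldots,d-1\}$ and $\max_{l\in I}w_l\rho^l\le2\min_{l\in I}w_l\rho^l$ for some $\rho>0$. Let $\mu$ be the measure on $\{0,\ldots,d-1\}$ with $\mu(\{i\})=1/m_i$, and let $G_i=\{l:|l-i|<m_i/2\}$.
\end{definition}

The $m_i$ are invariant under scaling, and $m_l\ge m_i-|l-i|$. Hence $m_l\ge m_i/2$ on $G_i$. We also have $m_i/2\le|G_i|\le m_i$, and so $\mu(G_i)\le2$.

\begin{lemma}\label{lem:flat}
The vectors $A_j=(q_{ij}/(dw_i))_{0\le i<d}$ satisfy $\sum_j\big(\norm{A_j}_{L^2(\mu)}^2+\norm{A_j}_{L^4(\mu)}^2\big)\le C$.
\end{lemma}
\begin{proof}
Fix $i$, put $m=m_i$ and normalize at $i$. For $0\le t<m$ we have $w_{i-t}w_{i+t}\ge\frac14$, and thus $w_{i\pm t}\ge\frac14$. Since $m$ is maximal, one of the indices $i\pm m$ lies outside $\{0,\ldots,d-1\}$ or has weight less than $\frac12$. On that side of $i$, concavity gives $w_l\le2\cdot2^{-|l-i|/m}$. After a further scaling with $\rho=2^{\pm1/(2m)}$ we may therefore assume
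$$w_l\le2\cdot2^{-|l-i|/(2m)}\quad(0\le l\le d),\qquad w_l\ge\tfrac18\quad(l\in G_i).$$
In particular $\norm f_2^2\le Cm$. Lemma \ref{lem:schur}(b), applied to $\rho^{-i}f(\rho x)$ with $\rho=2^{\pm1/(4m)}$, gives $\sum_j|q_{lj}|^2\le Cdm\,2^{-|l-i|/(2m)}$. Hence $\sum_j\norm{Q_j}_2^2\le Cdm^2$.

For $|z|=1$ let $\omega_j(z)=\max(1,m|1-z/x_j|)^{3/4}$. As $|1-z/x_j|\ge|\arg(z/x_j)|/\pi$, we have $\int\omega_j^{-2}\le C/m$. The Hausdorff--Young and H\"older inequalities give
$$\Big(\sum_l|q_{lj}|^4\Big)^{1/2}\le\Big(\int|Q_j|^{4/3}\Big)^{3/2}\le\frac C{\sqrt m}\int|Q_j|^2\omega_j.$$
Where $\omega_j>1$, we have $|Q_j|\le mF$ and $|Q_j|^2\omega_j=(m|f|)^{3/4}|Q_j|^{5/4}$. By Lemma \ref{lem:jensen},
$$\sum_j|Q_j|^2\omega_j\le\sum_j|Q_j|^2+(mF)^2\sum_{l\ge1}\min\Big(1,\frac{7d}{ml}\Big)^{5/4}\le\sum_j|Q_j|^2+CdmF^2.$$
By \eqref{eq:F}, the integral of the right-hand side is at most $Cdm^2$. It follows that
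$$\sum_j\norm{1_{G_i}A_j}_{L^4(\mu)}^2\le\frac{C}{d^2\sqrt m}\sum_j\Big(\sum_l|q_{lj}|^4\Big)^{1/2}\le\frac{Cm_i}{d}.$$
The same bound holds in $L^2(\mu)$, since $\mu(G_i)\le2$. A minimal cover of $\{0,\ldots,d-1\}$ by intervals $G_i$ covers each point at most twice, so its scales $m_i$ add up to at most $4d$. Summing over this cover proves the lemma.
\end{proof}

The next lemma says that a small set of coefficients can be held fixed by means of the free roots. Inequality \eqref{eq:BE} in its proof is a discrete form of a bound of Borwein and Erd\'elyi \cite{BE}; see also \cite{EMM}.

\begin{lemma}\label{lem:protect}
Let $P$ have degree $k$, with $1\le k\le d$ and $P(0)\ne0$. Let $V\subset\C^d$ consist of the vectors $(h_i/w_i)_i$, where $h=\sum_{i<d}h_ix^i$ is a multiple of $P$. Equip $\C^d$ with the norm $|v|_\lambda^2=\sum_i\lambda_i|v_i|^2/m_i$, where all $\lambda_i>0$, and let $R$ be a set of indices at which $\lambda_i$ is maximal. Then there is a subspace $W\subset\C^d$ of codimension at most $32k\mu(R)$ such that for every $v\in W$ there is a $v'\in v+V$ which vanishes on $R$ and satisfies $|v'|_\lambda^2\le2|v|_\lambda^2$.
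\end{lemma}
\begin{proof}
If $(b_l)_{l\in\Z}$ lies in a shift-invariant space of dimension $k$, then for all $i$ and $n\ge1$
\begin{equation}\label{eq:BE}
|b_i|^2\le\frac kn\sum_{|l-i|<n}|b_l|^2.
\end{equation}
Indeed, restrict the space to $\{1,\ldots,n\}$. The orthogonal projector onto the restriction has trace at most $k$, so some diagonal entry, say the $t$-th, is at most $k/n$. Then $|b_t|^2\le\frac kn\sum_{l=1}^n|b_l|^2$ on the whole space, and we shift $t$ to $i$.

Let $\Pi$ be the orthogonal projector onto $V^\perp$, with respect to $|\cdot|_\lambda$. For $e\in V^\perp$, the numbers $a_l=\lambda_l\bar e_l/(m_lw_l)$ satisfy the linear recurrence with characteristic polynomial $P$, and so they extend to a solution on $\Z$. We apply \eqref{eq:BE} to $b_l=a_l\rho^{-l}$, with $n=\lceil m_i/2\rceil$ and $\rho$ as in the definition of $m_i$. This gives
$$m_iw_i^2|a_i|^2\le\frac{16k}{m_i}\sum_{l\in G_i}m_lw_l^2|a_l|^2.$$
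Now $m_lw_l^2|a_l|^2=\lambda_l^2|e_l|^2/m_l$. For $i\in R$ we obtain $\lambda_i|e_i|^2/m_i\le16k|e|_\lambda^2/m_i$, that is, $\Pi_{ii}\le16k/m_i$.

The positive semidefinite operator $T=\Pi1_R\Pi$ thus has trace at most $16k\mu(R)$. Let $W$ be the span of its eigenvectors with eigenvalue at most $\frac12$. It has the required codimension, and it is invariant under $\Pi$. For $v\in W$, let $e\in W\cap V^\perp$ solve $(I-T)e=\Pi v$, and put $v'=e-1_Re$. Then $\Pi v'=\Pi v$ and $|v'|_\lambda^2=\langle(I-T)e,e\rangle_\lambda\le2|\Pi v|_\lambda^2$.
\end{proof}

\begin{theorem}\label{thm:best}
There is an absolute constant $H$ with the following property. If $u$ is small enough in terms of $d$ alone, then for every $f$ there is an $\hat X\in\F^d$ with $\TBE(\hat X)\le Hdu$.
\end{theorem}
\begin{proof}
The symbols $o(1)$ and $O(u)$ refer to $u\to0$ with $d$ and $H$ fixed, and they are uniform in all other data. The constants $C$ do not depend on $H$. For $Y\in\C^d$ let $g_Y=c_d\prod_j(x-y_j)$, and let $v_i(Y)$, $0\le i<d$, be the coefficient of $x^i$ in $g_Y-f$ divided by $Hduw_i$. Let $\mathcal Y$ be the connected component of the open set $\{Y:\max_i|v_i(Y)|<1\}$ that contains $X$. We have to find a point of $\mathcal Y\cap\F^d$.

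\emph{Step 1: the roots move little.} If $y$ is an entry of $Y\in\mathcal Y$, then
$$|f(y)|\le Hd^2u\max_k|c_ky^k|\le Hd^2u\,|c_d|\prod_l(|y|+|x_l|).$$
So $|y-x_l|\le(Hd^2u)^{1/d}(|y|+|x_l|)$ for some $l$, and $y$ lies in one of $d$ discs $|y-x_l|\le o(1)|x_l|$. Since $\mathcal Y$ is connected, $y_j=x_j(1+o(1))$.

Let $A_j(Y)$ be the vector of coefficients of $g_Y/(1-x/y_j)$ divided by $dw_i$. Normalize at $i$, and use the first sum in \eqref{eq:q} if $|x_j|\ge1$ and the second otherwise. This shows $A_j(Y)=A_j+o(1)$. With $\norm h_w=\max_i|h_i|/w_i$, the same two sums show
\begin{equation}\label{eq:div}
\norm{h/(1-x/y)}_w\le d\norm h_w\qquad\text{if }\deg h\le d,\ h(y)=0,\ y\ne0.
\end{equation}
Put $\alpha_j=\norm{A_j}_{L^2(\mu)}^2+\norm{A_j}_{L^4(\mu)}^2+1/d$. For small $u$ we have $\norm{A_j(Y)}_{L^2(\mu)}^2+\norm{A_j(Y)}_{L^4(\mu)}^2\le\alpha_j$ on $\mathcal Y$. Label the roots so that $\alpha_1\ge\cdots\ge\alpha_d$. From now on $k$ runs over the powers of two with $1\le k\le d$. By Lemma \ref{lem:flat}, there is an absolute constant $\Gamma$ with $\sum_kk\alpha_k\le2\sum_j\alpha_j\le\Gamma$. We set $\beta_k=k\alpha_k/\Gamma$, so that $\sum_k\beta_k\le1$.

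\emph{Step 2: the potential.} Let $\Delta_j$ be the power of two with $2u|x_j|\le\Delta_j<4u|x_j|$. We call the real and imaginary part of $y_j/\Delta_j$ the \emph{coordinates} of $y_j$. If both are integers, then $y_j\in\F$, because $|y_j|\le2|x_j|$. Define
$$\phi(v)=(1-|v|^2)^{-8}-1,\qquad\Phi(Y)=\sum_i\frac{\phi(v_i(Y))}{m_i}.$$
The Hessian of $\phi$ has norm at most $C(1+\phi)^{5/4}$, and $\{Y\in\mathcal Y:\Phi(Y)\le1\}$ is compact.

Stage $k$ starts from a point of $\mathcal Y$ at which $y_1,\ldots,y_{k-1}$ have integer coordinates and $\Phi\le\sum_{k'<k}\beta_{k'}$. For $k=1$ we take $X$. Let $J=\{j:k\le j<2k,\ j\le d\}$ and
$$\sigma(Y)=\frac1k\sum_\xi\{\xi\}(1-\{\xi\}),\qquad\Psi(Y)=\Phi(Y)+\beta_k\,\sigma(Y)^{1/4}.$$
Here $\xi$ runs over the coordinates of the $y_j$ with $j\in J$, and $\{\xi\}$ is the fractional part. We minimize $\Psi$ over $\mathcal Y$, keeping $y_1,\ldots,y_{k-1}$ fixed. At the starting point $\Psi\le\sum_{k'\le k}\beta_{k'}\le1$. So a minimizer $Y$ exists, and $\Phi(Y)\le\sum_{k'\le k}\beta_{k'}$. We claim that $\sigma(Y)=0$. The next stage can then start from $Y$, and the last stage proves the theorem.

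\emph{Step 3: a good direction.} Suppose that $n\ge1$ of the coordinates $\xi$ are not integers. Then $n\le2k$ and $0<\sigma\le n/(4k)$. Put $\tau=256k/n$, $\phi_i=\phi(v_i(Y))$ and
$$\lambda_i=(1+\min(\phi_i,\tau))^{5/4},\qquad R=\{i:\phi_i\ge\tau\}.$$
From $\Phi(Y)\le1$ we get $\mu(R)\le1/\tau$ and $\sum_i\min(\phi_i,\tau)^{5/2}/m_i\le\tau^{3/2}$. Since $\lambda_i\le2+2\min(\phi_i,\tau)^{5/4}$, the Cauchy--Schwarz inequality gives $|A_j(Y)|_\lambda^2\le2\tau^{3/4}\alpha_k$ for $j\in J$.

Moving the $n$ non-integer coordinates by $t\eta$, with $\eta\in\R^n$, replaces $y_j$ by $y_j(1+t\epsilon_j)$ for $j\in J$. Here $\epsilon_j$ is $\R$-linear in $\eta$, and $|\epsilon_j|\le5u$ for unit vectors $\eta$. The velocity of $v(Y)$ is
$$\mathcal L\eta=\frac1{Hu}\sum_{j\in J}\epsilon_jA_j(Y).$$
The image of each standard basis vector has squared norm at most $50H^{-2}\tau^{3/4}\alpha_k$.

We apply Lemma \ref{lem:protect} to $P=\prod_{j<2k,\,j\le d}(x-y_j)$. The real codimension of $W$ is at most $128k/\tau=n/2$, so $\dim\mathcal L^{-1}(W)\ge n/2$. By averaging over an orthonormal basis of $\mathcal L^{-1}(W)$, we find in it a unit vector $\eta$ with $|\mathcal L\eta|_\lambda^2\le100H^{-2}\tau^{3/4}\alpha_k$. The lemma yields $v'\in\mathcal L\eta+V$ with
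$$v'|_R=0,\qquad|v'|_\lambda^2\le CH^{-2}(k/n)^{3/4}\alpha_k.$$

\emph{Step 4: the second derivative.} Let $h$ be the multiple of $P$ with $h_i=Hduw_i(v'-\mathcal L\eta)_i$, so that $\norm h_w=O(u)$. Consider
$$g_t=(g_Y+th)\prod_{j\in J}\Big(1+\frac{t\epsilon_j}{1-x/y_j}\Big).$$
This polynomial has degree $d$ and leading coefficient $c_d$. Its roots include $y_j$ for $j<k$ and $y_j(1+t\epsilon_j)$ for $j\in J$. As $t\to0$, its other roots tend to the remaining entries of $Y$. For small real $t$ it therefore equals $g_{Y(t)}$, where $Y(t)$ is admissible in our minimization. The vector $v(t)=v(Y(t))$ is a polynomial in $t$ with $\dot v(0)=v'$, and $\ddot v(0)=O(u)$ by \eqref{eq:div}.

Since $\phi_i\le m_i\le d$, the gradients of $\phi$ at the points $v_i(Y)$ are bounded in terms of $d$. As $v'$ vanishes on $R$, the second derivative of $\Phi(Y(t))$ at $0$ is at most $C|v'|_\lambda^2+O(u)$. Next, $\ddot\sigma=-2/k$, so the second derivative of $\sigma^{1/4}$ is at most $-\sigma^{-3/4}/(2k)\le-(k/n)^{3/4}/k$. Altogether,
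$$\frac{d^2}{dt^2}\Psi(Y(t))\Big|_{t=0}\le\Big(\frac C{H^2}-\frac1\Gamma\Big)\Big(\frac kn\Big)^{3/4}\alpha_k+O(u).$$
Choose $H^2=2C\Gamma$. Since $k/n\ge\frac12$ and $\alpha_k\ge1/d$, the right-hand side is negative once $u$ is small in terms of $d$. This contradicts the minimality of $Y$.
\end{proof}

\section{Extremal Examples}\label{sec:examples}
We now prove the lower bounds in Theorems \ref{thm:main1} and \ref{thm:main2}. Throughout, $d\ge2$, and error terms in $u$ or $\varepsilon$ may depend on $d$.

\medskip\noindent{\bf Example 1 (the constant $K_d$).}
Let $n=\lfloor d/2\rfloor$. By a theorem of Kahane \cite{Kah}, there are polynomials $P=\sum_{k=1}^na_kx^k$ with $|a_k|=1$ and $\max_{|z|=1}|P(z)|=(1+o(1))\sqrt n$ as $n\to\infty$. Put $c_{n+k}=a_k$, $c_{n-k}=\bar a_k$, $c_n=\sqrt{-1}$, and $c_d=1$ if $d$ is odd. All $w_i$ equal $1$. From the entries of $M_n$ we read off
$$\sum_jq_{nj}^2=\operatorname{tr}M_n^2=(d-n)c_n^2-2\sum_{k=1}^nk\,c_{n-k}c_{n+k}=-(d-n)-n(n+1).$$
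The maximum principle, applied to the first sum in \eqref{eq:q} if $|x_j|\ge1$ and to the second otherwise, gives $|q_{nj}|\le1+\max_{|z|=1}|P(z)|$. Hence
\begin{equation}\label{eq:ex1}
\sum_j|q_{nj}|\ge\frac{n^2}{1+\max_{|z|=1}|P(z)|}=\Big(\frac12-o(1)\Big)K_d.
\end{equation}

\medskip\noindent{\bf Example 2 (the constant $L_d$).}
For $f=1+x+\cdots+x^d$ we have $|\hat f(1)-f(1)|\le(d+1)\NBE(\hat X)$ and
\begin{equation}\label{eq:ex2}
\frac1{d+1}\sum_j|Q_j(1)|=\sum_{j=1}^d\frac1{2\sin(\pi j/(d+1))}\ge\frac{d+1}\pi\log\frac{d+1}2.
\end{equation}

In both examples, take $\hat x_j=x_j(1+\delta_j)$ with $|\delta_j|=\varepsilon$, so that $\EMBE(\hat X)\le\varepsilon$. Choose the arguments so that all $\delta_jq_{nj}$, respectively all $\delta_jQ_j(1)$, are nonnegative. By \eqref{eq:expand}, the TBE, respectively the NBE, is at least $\varepsilon$ times \eqref{eq:ex1}, respectively \eqref{eq:ex2}, up to $O(\varepsilon^2)$. This completes the proof of Theorem \ref{thm:main1}.

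Such perturbations also occur as rounding errors. Let $f_0$ be a fixed polynomial with nonzero roots $\xi_j$, and let $z_j\in\F$ be nearest to $\xi_j$. Put $e_j=1$ if $|\operatorname{Re}\xi_j|\ge|\operatorname{Im}\xi_j|$ and $e_j=\sqrt{-1}$ otherwise. For small $u$, the neighbors of $z_j$ in the directions $\pm e_j$ are more than $u|\xi_j|/2$ away. So $z_j$ is the unique element of $\F$ nearest to
\begin{equation}\label{eq:place}
x_j=z_j-s_je_j\,u|\xi_j|/4,\qquad s_j\in\{-1,0,1\}.
\end{equation}
Let $f=f_0+O(u)$ have these roots and the leading coefficient of $f_0$. Every faithful rounding $\hat x_j=x_j(1+\delta_j)$ satisfies $\hat f-f=\sum_j\delta_jQ_j+O(u^2)$, where the $Q_j$ belong to $f_0$.

For any complex numbers $t_j$ there are signs $s_j$ with $|\sum_js_jt_j|\ge\frac12\sum_j|t_j|$. With $f_0$ as in Examples 1 and 2, correct rounding therefore produces errors of at least $u/8$ times \eqref{eq:ex1} and \eqref{eq:ex2}, up to $O(u^2)$. This proves the first row of Theorem \ref{thm:main2}.

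\medskip\noindent{\bf Example 3 (arbitrary outputs).}
Let $\zeta=(3+4\sqrt{-1})/5$ and $f=\sum_{k=0}^d\operatorname{sign}(2k-d)(x/\zeta)^k$. All $w_i$ equal $1$, $f(\zeta)=0$, and $|f'(\zeta)|=\sum_k|k-d/2|\ge d^2/4$. The floating-point numbers in $[\frac12,1]$ are multiples of $u$, so $\zeta$ has distance at least $u/5$ from $\F$.

Suppose that $\hat X\in\F^d$ has TBE or NBE equal to $\varepsilon\le du$. Then $|\hat f(\zeta)|\le(d+1)\varepsilon$. By the implicit function theorem, $\hat f$ has a root $\zeta-\hat f(\zeta)/f'(\zeta)+O(u^2)$. Hence $4(d+1)\varepsilon/d^2\ge u/5-O(u^2)$, and $\varepsilon\ge du/40$ for small $u$. This gives the lower bounds in the third row and the norm-wise lower bound in the second. It also gives the tropical lower bound in the second row for $d$ below any fixed constant. Note that $5^df$ has Gaussian integer coefficients, so here the input is exactly representable.

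\medskip\noindent{\bf Example 4 (faithful roundings).}
Let $d\ge16$. Choose $N=4^k$ with $N\le\sqrt d<4N$, and put $n=\lfloor d/(2N)\rfloor$, so that $nN\ge d/4$. Let $\zeta_j=\exp(2\pi\sqrt{-1}/4^j)$ for $1\le j\le k$, and $S_l=\sum_j\zeta_j^l$. Over $0\le l<N$, the mean of $|S_l|^2$ is $k$ and that of $|S_l|^4$ is $2k^2-k$. By H\"older's inequality, the mean of $|S_l|$ is at least $\sqrt{k/2}$. Take $b(x)=\sum_{l<N}b_lx^l$ with $|b_l|=1$ and $b_lS_l=|S_l|$. Then $\sum_j|b(\zeta_j)|\ge\sum_l|S_l|\ge N\sqrt{k/2}$. The polynomial
$$f_0=b(x)\big(1+x^N+\cdots+x^{N(n-1)}\big)(1-x^{Nn})+x^d-x^{d-N}$$
has degree $d$, a nonzero constant term and weights $w_i\le2$. Its roots include $\xi_j=\zeta_j$ for $j\le k$. By \eqref{eq:q},
$$|q_{ij}-n\,b(\zeta_j)\zeta_j^{-i}|\le N\qquad\text{for }N(n-1)\le i<Nn,\ j\le k.$$

Define $f$ by \eqref{eq:place}, with $s_j=1$ for $j\le k$ and $s_j=0$ otherwise. Every faithful rounding has $u/5\le|\delta_j|\le2u$ for $j\le k$, and $\delta_j=0$ for $j>k$. The number $\zeta_j^{-i}$ depends only on the last $j$ digits of $i$ in base $4$, and the highest of these rotates it by an arbitrary multiple of $\pi/2$. Choosing the digits one at a time, we find an $i$ in the above range for which all $\delta_jb(\zeta_j)\zeta_j^{-i}$ lie in the sector $|\arg z|\le\pi/4$. For this $i$,
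$$|\hat c_i-c_i|\ge\frac{u}{5\sqrt2}\,nN\sqrt{\frac k2}-2uNk-O(u^2)\ge u\Big(\frac{d\sqrt k}{40}-2k\sqrt d\Big)-O(u^2).$$
Since $k$ has order $\log d$, we get $\TBE(\hat X)\ge d\sqrt{\log d}\,u/C$ for all $d$ above an absolute constant. This completes the proof of Theorem \ref{thm:main2}.

\section{Conclusion}
A mixed backward error $\varepsilon$ gives, to first order, a tropical backward error $O(d^{3/2}\varepsilon)$ and a norm-wise backward error $O(d\log d\,\varepsilon)$, with no assumption on the sizes of the roots. For $u$ small in terms of $d$, correctly rounded roots can reach both orders, while the best tropical backward error that floating-point output can guarantee has order $du$. We do not know whether Theorem \ref{thm:best} holds when $u$ is only polynomially small in $d$, and we have not given an efficient algorithm for finding such an output. In that range, stochastic rounding of the exact roots gives $O(d\sqrt{\log d}\,u)$.

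\footnotesize
\begin{thebibliography}{TTVB20}
\bibitem[BLV22]{BLV} N. Bansal, A. Laddha, and S. Vempala. A unified approach to discrepancy minimization. In \emph{APPROX/RANDOM}, 2022.
\bibitem[BE06]{BE} P. Borwein and T. Erd\'elyi. Nikolskii-type inequalities for shift invariant function spaces. \emph{Proc. Amer. Math. Soc.}, 134, 2006.
\bibitem[CHM21]{CHM} M. P. Connolly, N. J. Higham, and T. Mary. Stochastic rounding and its probabilistic backward error analysis. \emph{SIAM J. Sci. Comput.}, 43, 2021.
\bibitem[EM95]{EM} A. Edelman and H. Murakami. Polynomial roots from companion matrix eigenvalues. \emph{Math. Comp.}, 64, 1995.
\bibitem[EMM20]{EMM} T. Erd\'elyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.
\bibitem[Kah80]{Kah} J.-P. Kahane. Sur les polyn\^omes \`a coefficients unimodulaires. \emph{Bull. London Math. Soc.}, 12, 1980.
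\bibitem[LKK77]{LKK} K. de Leeuw, J.-P. Kahane, and Y. Katznelson. Sur les coefficients de Fourier des fonctions continues. \emph{C. R. Acad. Sci. Paris}, 285, 1977.
\bibitem[MVD14]{MVD} N. Mastronardi and P. Van Dooren. Revisiting the stability of computing the roots of a quadratic polynomial. arXiv:1409.8072, 2014.
\bibitem[P\'er26]{Per} J. P\'erez. Scaled companion linearizations for coefficientwise backward stability. arXiv:2610.20285, 2026.
\bibitem[PV23]{PV} L. Pesenti and A. Vladu. Discrepancy minimization via regularization. In \emph{SODA}, 2023.
\bibitem[PW71]{PW} G. Peters and J. H. Wilkinson. Practical problems arising in the solution of polynomial equations. \emph{J. Inst. Math. Appl.}, 8, 1971.
\bibitem[RX16]{RX} \'E. Ricard and Q. Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.}, 44(2):867--882, 2016.
\bibitem[Spe85]{Spe} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.
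\bibitem[TTVB20]{TTVB} S. Telen, S. Timme, and M. Van Barel. Backward error measures for roots of polynomials. arXiv:2003.09618, 2020.
\bibitem[TVB20]{TVB} F. Tisseur and M. Van Barel. Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder. arXiv:2001.05281, 2020.
\end{thebibliography}
\end{document}
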